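# What a Net with Complex Weights Can Approximate at One Fixed Scale

Claude

*Autonomous unpublished manuscript*

*Abstract*—The net with complex weights (CWN) of Igelnik, Tabib-Azar, and LeClair is studied with the common modulus $w$ of its weights fixed in advance. Let the inputs and centers lie in the unit cube of dimension $d\ge3$, and let the nodes be drawn independently, with a positive density of centers and phases. Let the activation function be continuous, and let $[0,T]$ be the largest initial interval on which it is a polynomial. We prove that, with probability one, the net approximates every continuous function uniformly if and only if $w\ge 2\sqrt T/d$. Below this threshold we find exactly which functions it approximates. The same holds in $L^r$, $1\le r<\infty$, for locally $r$-integrable activations. The approximable functions are also determined for every $d\ge2$ when the inputs lie in the interior of a convex set of centers. In contrast, a radial basis function (RBF) net of fixed scale can fail for a nonpolynomial entire activation.

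*Index Terms*—Analytic wave front set, basis functions, complex weights, random nets, universal approximation.

## I. INTRODUCTION

For several architectures, the activation functions that give universal approximation are known exactly. Examples are nonlinear perceptrons [2], RBF nets of variable width [3], and complex-valued nets [4]. All these criteria let the size of the weights vary. This remains true of Hornik's theorem on small weights [5], which uses a whole neighborhood of zero.

Igelnik, Tabib-Azar, and LeClair [1] proposed a net whose weights all have one modulus:

$$f_N(x)=a_0+\sum_{n=1}^N a_n\, g\Big[w^2\Big|\sum_{j=1}^d e^{i\theta_{nj}}(x_j-c_{nj})\Big|^2\Big].\tag{1}$$

The centers $c_n\in I^d=[0,1]^d$ and the phases $\theta_n$ are random, and the real coefficients $a_n$ are fitted. The theorem of [1] assumes that $g(|t|^2)$ is integrable over $\mathbb R^d$ with nonzero integral. It asserts that every continuous $f$ can be approximated with arbitrarily small expected squared $L^2$ error. The scale $w$ is chosen after $f$ and the accuracy, and tends to infinity.

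The proof in [1] treats a node as an approximate identity. For $d\ge3$, however, a node is constant along a subspace of dimension at least $d-2$ and is not integrable. A regularizing term is inserted there, and its removal is not justified. We do not use that argument.

In this article $w$ is fixed once for all targets and accuracies. Put

$$T=\sup\{t\ge0:\ g\text{ equals a polynomial almost everywhere on }[0,t]\}\in[0,\infty].\tag{2}$$

For $d\ge3$, continuous $g$, and a positive sampling density, we show that the nets (1) are almost surely dense in $C(I^d)$ if and only if

$$w\ge 2\sqrt T/d.\tag{3}$$

Thus the integral conditions are replaced by a necessary and sufficient one, the scale need not grow, and the convergence is uniform and almost sure. When (3) fails, we determine the closure of the nets.

Section II compares the CWN with other nets of fixed scale. Section III gives the setting and the basic ideas. Examples are in Section IV and open questions, including a boundary case in dimension two, are in Section V. The theorem and its proof are in the Appendix.

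For RBF nets, Park and Sandberg [6] use a common width which depends on the target and the accuracy. At a width fixed in advance, the known conditions involve the Fourier transform of the kernel [7], [8]. Random nets are treated in [9]–[11]. In particular, Darges [11] covers all continuous nonpolynomial activations of a perceptron, with a sampling law whose support is dense in the whole parameter space. Rates are known for particular perceptron activations [12], [13]. We obtain no rates. To our knowledge, no necessary and sufficient condition was known for (1).

## II. A PROBLEM THAT OTHER NETS OF FIXED SCALE CANNOT SOLVE

A criterion like (3) is false for RBF nets and perceptrons. Let $g_*(s)$ be the mean of $\cos(\sqrt s\,u_1)$ over the unit sphere $|u|=1$ of $\mathbb R^d$. This function is entire and is not a polynomial, so $T=0$.

*Proposition 1:* Fix any $w>0$. The function $f(x)=x_1$ is not a limit in $L^1(I^d)$ of linear combinations of a constant and the RBF nodes $g_*(w^2|x-c|^2)$, $c\in\mathbb R^d$. The same is true for the perceptron nodes $\cos(v\cdot x+b)$ with $|v|=w$, $b\in\mathbb R$.

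*Proof:* The RBF node is the mean of $\cos(wu\cdot(x-c))$ over $|u|=1$. Hence nodes of both kinds are annihilated by $\Delta+w^2$, and the nets are annihilated by $\partial_1(\Delta+w^2)$. This equation passes to $L^1$ limits in the sense of distributions. But $\partial_1(\Delta+w^2)x_1=w^2\neq0$. ∎

By (3), the CWN with the same activation $g_*$ is universal on $I^d$, $d\ge3$, for every $w$. The difference can be seen in the frequencies. Those of the nodes in Proposition 1 lie on one sphere. A plane wave of unit frequency and direction $\phi$ in the variable $\sum_j e^{i\theta_j}x_j$ has frequency $(\cos(\theta_j-\phi))_j$ in $x$, and these vectors fill a solid cube.

## III. THE CWN OF FIXED SCALE

### A. Nodes and Function Spaces

The centers range over a compact convex set $K\subset\mathbb R^d$ with nonempty interior. The inputs range over a compact set $X$. One of the following is assumed:

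- **(G1)** $d\ge3$ and $X=K=I^d$.
- **(G2)** $d\ge2$ and $X$ lies in the interior of $K$.

The activation is a real Borel function $g$ on $[0,\infty)$. The space $\mathcal F$ of targets is one of the following:

- **(F1)** $\mathcal F=C(X)$, with $g$ continuous.
- **(F2)** $\mathcal F=L^r(X)$, $1\le r<\infty$, with $|g|^r$ integrable on bounded intervals.

Write

$$z_\theta(x)=\sum_{j=1}^d e^{i\theta_j}x_j,\qquad \varphi_{c,\theta}(x)=g\big(w^2|z_\theta(x-c)|^2\big).\tag{4}$$

We call $\theta$ *regular* if $z_\theta$ maps $\mathbb R^d$ onto $\mathbb C$. Regular vectors form an open set of full measure.

The pairs $(c_n,\theta_n)$ are independent, with a common density that is positive almost everywhere on $K\times[0,2\pi]^d$. The span of $1,\varphi_{c_1,\theta_1},\dots,\varphi_{c_N,\theta_N}$ is denoted by $V_N$.

### B. The Blind Set

Let $g_0$ be the polynomial in (2), with $g_0=0$ if $T=0$. With $|x|_1=\sum_j|x_j|$, define the *blind set*

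$$B=\Big\{x\in X:\ w\max_{c\in K}|x-c|_1\le\sqrt T\Big\}.\tag{5}$$

Let $\mathcal P$ be the span of $1$ and the polynomials $g_0(w^2|z_\theta(x-c)|^2)$, with $c\in K$ and $\theta$ regular. Their degrees are bounded, so $\mathcal P$ has finite dimension.

Since $|z_\theta(y)|\le|y|_1$, every net agrees on $B$ with a member of $\mathcal P$. In case (F2), agreement always means almost everywhere. The theorem says that there is no other restriction on the limits of nets.

In case (G1), with $x_*$ the center of the cube,

$$B=\{x\in I^d:\ |x-x_*|_1\le\sqrt T/w-d/2\}.\tag{6}$$

### C. Basic Ideas

As in Cybenko's proof [14], we study a measure that annihilates all nodes. The task is to show that it is supported in $B$. Neither small nor large weights are available for this, and the argument has three stages.

1) *Differentiation in the phases.* This produces polynomial multiples of the measure (Lemma 1). Strichartz [15] used a similar device for the Radon transform.

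2) *Analyticity.* At boundary points of the support, these multiples force the activation to be analytic (Lemmas 2 and 3). The use of analytic singularities follows the support theorems of Boman and Quinto [16]; see also [17]. There the transform is known, while here the kernel is arbitrary and its regularity is the conclusion. Lemma 2 uses the cutoff functions of Ehrenpreis. Its last step adapts the maximum principle proof of Kashiwara's watermelon theorem [18], [19].

3) *From analytic to polynomial.* We commute three convolutions inside one disc (Lemma 4). Commuting convolutions in a bounded region is familiar from local two-circle theorems [20].

The final passage to random nodes is standard; compare [11].

## IV. MATHEMATICAL EXAMPLES

*Example 1—Common Activations:* The Gaussian $e^{-s}$, the logistic function, the hyperbolic tangent, the thin plate function $s\log s$, and the cubed modulus $s^{3/2}$ all have $T=0$. Under (G1) or (G2), each is universal in $C(X)$ at every fixed $w>0$. Of these, only the Gaussian satisfies the integral conditions of [1].

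*Example 2—Integrable Activations:* No polynomial satisfies the integral conditions of [1], so these conditions imply $T<\infty$. Let $d\ge3$, let such a $g$ be locally square integrable, and fix any $w>0$ satisfying (3). For every $f\in L^2(I^d)$, the least squares net $f_N\in V_N$ then satisfies $\mathbb E\int(f-f_N)^2dx\to0$. This is the conclusion of [1], with one scale for all targets.

*Example 3—A Blind Octahedron:* Let $X=K=I^3$ and $g(s)=\max(s-1,0)$. Then $T=1$ and $\mathcal P$ consists of the constants. The net is universal exactly for $w\ge2/3$. For $w=1/2$, its uniform limits are exactly the continuous functions that are constant on the octahedron spanned by the centers of the faces.

*Example 4—Concentrated Parameters:* Let $d\ge2$, and let $g$ be analytic on $[0,\infty)$ and not a polynomial. Then every absolutely continuous law of $(c,\theta)$, however small its support, gives almost sure density in $C(X)$ for every compact $X$ and every fixed $w$.

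Indeed, the sample is almost surely dense in the support of the law. If a measure $\mu$ annihilates the sampled nodes, the analytic function $(c,\theta)\mapsto\int\varphi_{c,\theta}\,d\mu$ vanishes on a set of positive measure, hence everywhere. Lemma 4, with a large $K$ and $T=0$, then gives $\mu=0$.

## V. CONCLUSION AND FUTURE WORK

Under (G1) or (G2), the approximation capability of the CWN at a fixed scale is determined by the initial polynomial piece of its activation. Two questions remain.

First, the proof gives no bound on the number of nodes or on the coefficients. Second, on the closed square $X=K=I^2$ we have not settled the activations that are analytic on $(0,w^2)$ but not at $0$, such as the thin plate function. For these, (G2) covers every compact subset of the open square. It also covers the closed square if the centers range over any neighborhood of it that is compact and convex.

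## APPENDIX
## EXACT APPROXIMATION CAPABILITY OF THE CWN

After a translation, and a dilation that is absorbed in $w$, we may assume that $K\subset[-\frac12,\frac12]^d$, with equality in case (G1). We identify $\mathbb C$ with $\mathbb R^2$ and write a dot for the real inner product. Put

$$H(z)=g(w^2|z|^2)\quad\text{for }|z|\le d,\qquad H(z)=0\quad\text{otherwise}.$$

Then $\varphi_{c,\theta}(x)=H(z_\theta(c)-z_\theta(x))$. Polar coordinates show that $H\in L^1(\mathbb R^2)$, and that $H\in L^r(\mathbb R^2)$ in case (F2).

For regular $\theta$, let $\Omega_\theta=z_\theta(\operatorname{int}K)$, which is the interior of $z_\theta(K)$. In Lemmas 1–4, $\mu$ is a nonzero finite signed measure with support $S\subset X$. For a polynomial $p$ on $\mathbb R^d$, define the integrable function

$$G_{p,\theta}(b)=\int H(b-z_\theta(x))\,p(x)\,d\mu(x).$$

The assumption of these lemmas is that

$$G_{1,\theta}=0\quad\text{almost everywhere in }\Omega_\theta,\text{ for every regular }\theta.\tag{A1}$$

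We also set

$$\rho=\max\{|x-c|_1:\ x\in S,\ c\in K\}\in(0,d],\qquad U=\{|z|<\rho\}.$$

Finally, $D_j$ is the derivative in the plane along $v_j=ie^{i\theta_j}$, and $L_\theta=D_1\cdots D_d$.

*Lemma 1:* If $\theta$ is regular and $\deg p\le k$, then $L_\theta^{2k}G_{p,\theta}=0$ in $\Omega_\theta$ in the sense of distributions.

*Proof:* For $\phi\in C_c^\infty(\Omega_\theta)$, let $u=H*\phi$. This function is smooth. Since $H$ is even, $\int G_{p,\theta}\,\phi\,db=\int p(x)\,u(z_\theta(x))\,d\mu$. It therefore suffices to prove that

$$\int x^\beta\,(D^{2\beta}u)(z_\theta(x))\,d\mu(x)=0,\qquad D^{2\beta}=\prod_jD_j^{2\beta_j},\tag{A2}$$

for all multi-indices $\beta$, all regular $\theta$, and all such $\phi$.

For $\beta=0$ this is (A1). Suppose it holds for $\beta$. By convexity, the support of $\phi$ stays inside $\Omega_\theta$ under small changes of $\theta$. So we may differentiate (A2) in $\theta_j$. If $E_j$ denotes the derivative along $e^{i\theta_j}$, the result is

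$$\int x^\beta\big[x_jD_jD^{2\beta}u-2\beta_jE_jD^{2\beta-e_j}u\big](z_\theta(x))\,d\mu(x)=0,$$

with no second term when $\beta_j=0$. This holds for every $\phi$, so we may replace $\phi$ by $D_j\phi$. The second term then vanishes, by (A2) applied to $E_j\phi$. What remains is (A2) for $\beta+e_j$. ∎

The next lemma concerns the analytic wave front set $\mathrm{WF}$ of $H$. Put

$$\Phi_\lambda(\zeta,\eta)=\int_{\mathbb R^2}e^{-i\lambda\eta\cdot y-\lambda|y-\zeta|^2/2}H(y)\,dy.$$

We use three classical facts.

- **(W1)** A pair $(\zeta_0,\eta_0)$, $\eta_0\ne0$, lies outside $\mathrm{WF}$ if and only if $|\Phi_\lambda|\le Ce^{-\kappa\lambda}$ on a neighborhood of it, for some $C,\kappa>0$ and all $\lambda\ge1$ [18, Sec. 6], [19, Sec. 9.6].
- **(W2)** $\mathrm{WF}$ is invariant under positive scaling of $\eta$. On an open set over which $\mathrm{WF}$ has no points, $H$ equals a real analytic function almost everywhere [19, Sec. 8.4].
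- **(W3)** If a differential operator with analytic coefficients annihilates $H$, its principal symbol vanishes on $\mathrm{WF}$ [19, Th. 8.6.1].

Regard $z_\theta$ as a real $2\times d$ matrix $Z$.

*Lemma 2:* Let $\theta$ be regular, $x_0\in S$, $b_0\in\Omega_\theta$, and $\eta_0\in\mathbb R^2$. Suppose that

(a) $v_j\cdot\eta_0\ne0$ for every $j$;

(b) $Z^\top\eta_0=\omega_1-\omega_2$, where $\omega_l\cdot(x-x_0)\le0$ for $x\in S$ and $l=1,2$, and both inequalities are equalities only if $Zx=Zx_0$.

Then $(\zeta_0,\eta_0)\notin\mathrm{WF}$, where $\zeta_0=b_0-Zx_0$.

*Proof:* Fix $\delta>0$ such that the disc $|b-b_0|\le2\delta$ lies in $\Omega_\theta$. Let $\zeta,\eta'\in\mathbb R^2$, $\sigma_1,\sigma_2\in\mathbb C$, and $\lambda$ satisfy

$$|\zeta-\zeta_0|\le\delta/3,\qquad|\eta'|\le1,\qquad|\sigma_l-1|\le\tfrac12,\qquad\lambda\ge1.\tag{A3}$$

No constant below depends on the variables in (A3). Only the constants written $C_p$ depend on the polynomial $p$, and they may increase from line to line.

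*Step 1: An amplitude.* With $y^2=y_1^2+y_2^2$, define the entire function of $(x,b)\in\mathbb C^d\times\mathbb C^2$

$$A(x,b)=p(x)\exp\Big(\lambda\big[i\eta'\cdot Zx+(\sigma_1\omega_1+\sigma_2\omega_2)\cdot(x-x_0)-\tfrac12(b-Zx-\zeta)^2\big]\Big).$$

There are $C_0>0$ and $\kappa_0\in(0,1]$ such that

$$|A|\le C_pe^{C_0\lambda}\quad\text{for complex }x,b\text{ with }\max_j|x_j|\le1,\ |b-b_0|\le2\delta+1,\tag{A4}$$

$$|A|\le C_pe^{-\kappa_0\lambda}\quad\text{for }x\in S\text{ and real }b\text{ with }|b-b_0|\ge\delta.\tag{A5}$$

The first bound is immediate. For the second, put $\omega=\omega_1+\omega_2$. The real part of the bracket is at most

$$\tfrac12\,\omega\cdot(x-x_0)-\tfrac12|b-Zx-\zeta|^2,$$

and both terms are nonpositive. If $|Z(x-x_0)|\le\delta/3$, the second term is at most $-\delta^2/18$. Otherwise the first is bounded away from zero, by (b) and compactness.

*Step 2: An exponential estimate.* We show that, for a large $M\ge1$ independent of $p$ and for $\eta=M\eta_0+\eta'$,

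$$I=\iint A(x,b)\,e^{-i\lambda\eta\cdot b}H(b-Zx)\,db\,d\mu(x)\quad\text{satisfies}\quad|I|\le C_pe^{-\kappa_0\lambda}.\tag{A6}$$

Let $k=\lceil4(C_0+1)\lambda\rceil$, so that $e^{C_0\lambda}(3/4)^k\le e^{-\lambda}$. Convolve the indicator of $|b-b_0|\le3\delta/2$ with $4dk$ standard mollifiers of radius $\delta/(8dk)$. The result $\chi$ takes values in $[0,1]$, equals $1$ for $|b-b_0|\le\delta$, and vanishes for $|b-b_0|\ge2\delta$. Its derivatives of order $n\le4dk$ along unit vectors are at most $(C_1k)^n$, since each derivative can fall on a different mollifier. By (A5), inserting $\chi(b)$ changes $I$ by at most $C_pe^{-\kappa_0\lambda}$.

Expand $A=\sum_\beta x^\beta A_\beta(b)$. Cauchy's inequality and (A4) give $|A_\beta|\le C_pe^{C_0\lambda}$ for complex $b$ with $|b-b_0|\le2\delta+1$. On $S$ we have $|x^\beta|\le2^{-|\beta|}$, and

$$\sum_{|\beta|>k}2^{-|\beta|}\le(3/4)^k\sum_\beta(2/3)^{|\beta|}=3^d(3/4)^k.$$

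Hence, up to an error $C_pe^{-\kappa_0\lambda}$, the integral $I$ equals

$$\sum_{|\beta|\le k}\int G_{x^\beta,\theta}(b)\,e^{-i\lambda\eta\cdot b}a_\beta(b)\,db,\qquad a_\beta=\chi A_\beta.\tag{A7}$$

Apply Cauchy's inequality $n$ times with radius $1/n$, and then Leibniz's rule. This bounds the derivatives of $a_\beta$ of order $n\le4dk$ along unit vectors by $C_pe^{C_0\lambda}(C_2\lambda)^n$, with $C_2$ independent of $M$. By (a), we can fix $M$ so large that

$$\gamma:=\prod_j\Big(1+\frac{C_2}{|v_j\cdot\eta|}\Big)-1\le\frac1{10}\qquad\text{whenever }|\eta'|\le1.$$

Define a differential operator $R$ by

$$1+R=\prod_j\Big(1+\frac{iD_j}{\lambda\,v_j\cdot\eta}\Big).$$

Then $L_\theta(e^{-i\lambda\eta\cdot b}a)$ is a nonzero constant multiple of $e^{-i\lambda\eta\cdot b}(1+R)a$. Substitute in (A7) the identity

$$a_\beta=\sum_{n=0}^{4k}\binom{4k}{n}(1+R)^{4k-n}(-R)^na_\beta.$$

The terms with $n\le2k$ contain the factor $(1+R)^{2k}$, so they contribute nothing, by Lemma 1. The sum of the other terms is bounded pointwise by

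$$C_pe^{C_0\lambda}\sum_{n>2k}\binom{4k}{n}(1+\gamma)^{4k-n}\gamma^n\le C_pe^{C_0\lambda}\big[16(1+\gamma)^2\gamma^2\big]^k\le C_pe^{-\lambda}.$$

Since $\|G_{x^\beta,\theta}\|_1\le2^{-|\beta|}\|H\|_1\|\mu\|$, summation over $\beta$ proves (A6).

*Step 3: Factorization.* Put

$$F_p(\tau_1,\tau_2)=\int e^{(\tau_1\omega_1+\tau_2\omega_2)\cdot(x-x_0)}p(x)\,d\mu(x).$$

By (b), $|F_p|\le C_p$ when both variables lie in the right half-plane $\Pi$. The substitution $y=b-Zx$ and the equality $Z^\top\eta_0=\omega_1-\omega_2$ give

$$|I|=|\Phi_\lambda(\zeta,\eta)|\;\big|F_p\big(\lambda(\sigma_1-iM),\lambda(\sigma_2+iM)\big)\big|.$$

Suppose that $(\zeta_0,\eta_0)\in\mathrm{WF}$. Then $(\zeta_0,M\eta_0)\in\mathrm{WF}$. By (W1), there are $\lambda_n\to\infty$, and pairs $(\zeta,\eta')$ in (A3) depending on $n$, with $|\Phi_{\lambda_n}(\zeta,\eta)|\ge e^{-\kappa_0\lambda_n/2}$. Let $J_1,J_2$ be the disjoint closed discs of radius $\frac12$ about $\alpha_1=1-iM$ and $\alpha_2=1+iM$. Then (A6) gives

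$$|F_p(\lambda_n\tau_1,\lambda_n\tau_2)|\le C_pe^{-\kappa_0\lambda_n/2}\qquad\text{on }J_1\times J_2.\tag{A8}$$

*Step 4: The maximum principle.* The function

$$\Gamma_l(\tau)=\log\Big|\frac{\tau+\bar\alpha_l}{\tau-\alpha_l}\Big|=\frac12\log\Big(1+\frac{4\operatorname{Re}\tau}{|\tau-\alpha_l|^2}\Big)$$

is positive, bounded, and harmonic in $\Pi\setminus J_l$. It vanishes on the imaginary axis and is at most $\log5<2$ on $\partial J_l$. Let $h$ be holomorphic in $\Pi$, with $|h|\le1$ there and $|h|\le e^{-t}$ on $J_l$, where $t\ge0$. The maximum principle for subharmonic functions bounded above gives

$$|h|\le e^{-t\Gamma_l/2}\qquad\text{in }\Pi\setminus J_l.\tag{A9}$$

Apply this to the first variable in (A8). We obtain $|F_p(\lambda_n\tau,\lambda_n\tau)|\le C_pe^{-\kappa_1\lambda_n}$ for $\tau\in J_2$, where $\kappa_1=\frac14\kappa_0\min_{J_2}\Gamma_1>0$. Apply (A9) again to this function of one variable, at the point $\tau/\lambda_n$. For every $\tau\in\Pi$ it follows that

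$$|F_p(\tau,\tau)|\le C_p\lim_{n\to\infty}e^{-\kappa_1\lambda_n\Gamma_2(\tau/\lambda_n)/2}=C_pe^{-\kappa_2\operatorname{Re}\tau},\qquad\kappa_2=\frac{\kappa_1}{1+M^2}.$$

Now $F_p(\tau,\tau)=\int e^{\tau t}d\nu(t)$, where $\nu$ is the image of $p\mu$ under $t=\omega\cdot(x-x_0)$. By the Paley–Wiener–Schwartz theorem, $\nu$ vanishes on $t>-\kappa_2$. So the integral of $p\,d\mu$ over the open set $\{\omega\cdot(x-x_0)>-\kappa_2\}$ is zero. This set does not depend on $p$, and Weierstrass's theorem shows that $\mu$ vanishes on it. But it contains $x_0\in S$, a contradiction. ∎

We now choose the data of Lemma 2 so as to reach every point of the disc $U$.

*Lemma 3:* $H$ equals a real analytic function almost everywhere in $U$.

*Proof:* Since $H$ is real and radial, (W1) shows that $\mathrm{WF}$ is invariant under $\eta\mapsto-\eta$ and under simultaneous rotations of $\zeta$ and $\eta$. The field $y_1\partial_2-y_2\partial_1$ annihilates $H$, so by (W3) the vectors $\zeta$ and $\eta$ are linearly dependent on $\mathrm{WF}$. For each $s\in[0,\rho)$, it is therefore enough to find one pair outside $\mathrm{WF}$ with $|\zeta|=s$ and $\zeta\in\mathbb R\eta$.

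*The case $s>0$.* Choose $x\in S$ and $c\in K$ with $|x-c|_1=\rho$. Phases equal to $0$ or $\pi$ give $|z_\theta(x-c)|=\rho$. Perturbing $\theta$ and $c$, we find a regular $\theta$ and a nonempty open set of points $b_1\in\Omega_\theta$ whose greatest distance to a point of $z_\theta(S)$ exceeds $s$.

Let $z_0=z_\theta(x_0)$, $x_0\in S$, be a point of $z_\theta(S)$ farthest from $b_1$, and let $\eta_0=z_0-b_1$. Then

$$2\eta_0\cdot(z-z_0)\le-|z-z_0|^2\qquad\text{for }z\in z_\theta(S).$$

So (b) holds with $\omega_1=Z^\top\eta_0$ and $\omega_2=0$.

If (a) fails, then $\eta_0$ has one of the directions $\pm e^{i\theta_j}$. The point $z_0$ is the unique maximizer on $z_\theta(S)$ of the corresponding linear form, and $b_1\in z_0+\mathbb Re^{i\theta_j}$. Thus (a) holds if $b_1$ avoids at most $2d$ lines, and we choose it so.

The point $b_0=z_0-s\eta_0/|\eta_0|$ lies strictly between $b_1$ and $z_0$, hence in $\Omega_\theta$. Lemma 2 gives $(-s\eta_0/|\eta_0|,\eta_0)\notin\mathrm{WF}$.

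*The case $s=0$.* Let $\mathbf 1=(1,\dots,1)$, and let $x_0$ be a point of $S$ farthest from $-\mathbf 1$ in Euclidean distance. Then $\omega_0=(x_0+\mathbf 1)/2$ lies in $[\frac14,\frac34]^d$, and $\omega_0\cdot(x-x_0)<0$ for all other $x\in S$.

Call an index $j$ *free* if (G2) holds or $|x_{0j}|<\frac12$. For any other index, $n_j=2x_{0j}e_j$ is an outer normal of the cube at $x_0$. Take $\theta_j=\pm\arccos\omega_{0j}$ for free $j$, and $\theta_j\notin\pi\mathbb Z$ for the others, subject to the following rules.

- If at least two indices are free, give two of them opposite signs. Their vectors $e^{i\theta_j}$ are then not parallel.
- If exactly one index $j$ is free, then (G1) holds and there are two other indices $k,l$. Put $z_\theta(-n_k)$ and $z_\theta(-n_l)$ strictly on opposite sides of the line $\mathbb Re^{i\theta_j}$.
- If no index is free, put $z_\theta(-n_1)$, $z_\theta(-n_2)$, $z_\theta(-n_3)$ at mutual angles $2\pi/3$.

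In each case $z_\theta$ maps the cone of directions from $x_0$ into $K$ onto the whole plane. Hence $\theta$ is regular, and $z_\theta(K)$ has no supporting line at $b_0=z_\theta(x_0)$. So $b_0\in\Omega_\theta$.

Take $\eta_0=(1,0)$. Then $v_j\cdot\eta_0=-\sin\theta_j\neq0$, which is (a). Also

$$Z^\top\eta_0=(\cos\theta_j)_j=\omega_0+\sum t_jn_j$$

for some real $t_j$, the sum being over the indices that are not free. So (b) holds with

$$\omega_1=\omega_0+\sum\max(t_j,0)\,n_j,\qquad\omega_2=\sum\max(-t_j,0)\,n_j.$$

Lemma 2 gives $(0,\eta_0)\notin\mathrm{WF}$. ∎

Analyticity carries the identities of Lemma 1 beyond the available centers. This leaves room for an algebraic argument.

*Lemma 4:* $g$ equals a polynomial almost everywhere on $[0,w^2\rho^2]$. Consequently, $S\subset B$.

*Proof:* We replace $H$ in $U$ by its analytic version. This changes each $G_{p,\theta}$ only on a null set.

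*Step 1: Three phase vectors.* We find $\theta^1,\theta^2,\theta^3$ such that the sets $S_l=z_{\theta^l}(S)$ satisfy

$$S_1+S_2+S_3\subset U.\tag{A10}$$

Start with $\theta^l=\theta+(2\pi l/3)\mathbf 1$. The three numbers $\cos(t+2\pi l/3)$ sum to zero, so

$$\sum_{l=1}^3|\cos(t+2\pi l/3)|=2\max_l|\cos(t+2\pi l/3)|\le2,\tag{A11}$$

with equality only for $t\in(\pi/3)\mathbb Z$. Let $\ell\le\rho$ be the diameter of $S$ in the norm $|\cdot|_1$.

If $\ell<\rho$, take $\theta=0$. The sums $\sum_jx_j$, $x\in S$, lie within $\ell/2$ of one real number, and the three rotated copies of this number cancel. By (A11), every point of $S_1+S_2+S_3$ has modulus at most $\ell$.

If $\ell=\rho$, then (G2) cannot hold, since an interior point of $K$ can be moved within $K$ to increase a distance. In case (G1) we have $\rho=d/2+\max_S|x|_1$ and $\ell\le2\max_S|x|_1$, which forces $\rho=d$. Take $\theta$ with $\theta_1-\theta_2=\pi/6$. The projection of a point of $S_1+S_2+S_3$ on any direction $e^{i\phi}$ is at most

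$$\tfrac12\sum_j\sum_l|\cos(\theta_j-\phi+2\pi l/3)|<d,$$

because (A11) is strict for $j=1$ or for $j=2$.

Thus (A10) holds in both cases. By compactness it survives small independent changes of the three vectors. We may therefore assume that all three are regular, and that no $v_j$ belonging to $\theta^1$ is parallel to one belonging to $\theta^2$.

*Step 2: Two convolutions give a polynomial.* For compact $Y\subset\mathbb C$, the set $U_Y=\{b:\ b-Y\subset U\}$ is open and convex. For regular $\theta$, the function $G_{p,\theta}$ is analytic on $U_{z_\theta(S)}$. This set contains $\Omega_\theta$, since $|c-x|_1<\rho$ for $c\in\operatorname{int}K$ and $x\in S$. Hence (A1) and the identity of Lemma 1 hold on all of $U_{z_\theta(S)}$.

The set $U'=U_{S_1+S_2}$ contains $-S_3$. For polynomials $p,q$ of degree at most $k$, define on $U'$

$$W(b)=\iint H\big(b-z_{\theta^1}(x)-z_{\theta^2}(x')\big)\,p(x)q(x')\,d\mu(x)\,d\mu(x').\tag{A12}$$

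Integrating in either order gives $L_{\theta^1}^{2k}W=L_{\theta^2}^{2k}W=0$. The symbols of these operators have no common zero in $\mathbb C^2$ except the origin. By Hilbert's Nullstellensatz, the ideal they generate contains all monomials of large degree. All derivatives of $W$ of large order therefore vanish, and $W$ is a polynomial.

*Step 3: The third convolution bounds the degree.* Let $n$ be the least order of a nonzero moment of $\mu$, say $\int x^\beta d\mu\ne0$ with $|\beta|=n$. For $b$ near $0$ and $\theta$ near $\theta^3$, Fubini's theorem, (A10), and the vanishing of $G_{1,\theta}$ on $U_{z_\theta(S)}$ give

$$\int W(b-z_\theta(x))\,d\mu(x)=0.\tag{A13}$$

Extend $W$ to the plane as a polynomial. The left side is a polynomial in $b$ and a trigonometric polynomial in $\theta$, so it vanishes identically.

Suppose that $W\neq0$ has degree $m\ge2n$, with leading homogeneous part $W_0$. Expand (A13) by Taylor's formula and take the part of degree $m-n$ in $b$. As the moments of order below $n$ vanish, we obtain

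$$\int\big(z_\theta(x)\,\partial_b+\overline{z_\theta(x)}\,\partial_{\bar b}\big)^nW_0(b)\,d\mu(x)=0.$$

The coefficients of $e^{i\beta\cdot\theta}$ and $e^{-i\beta\cdot\theta}$ here are nonzero multiples of $\partial_b^nW_0$ and $\partial_{\bar b}^nW_0$. So both derivatives vanish. Every monomial $b^j\bar b^{\,l}$ of $W_0$ then has $j,l<n$, which contradicts $m\ge2n$. Hence all derivatives of $W$ of order $2n$ vanish, whatever $p$ and $q$ are.

*Step 4: Removing the convolutions.* Fix $b\in U'$ and a derivative $\partial^\alpha$ of order $2n$. By (A12), the continuous function

$$(x,x')\mapsto(\partial^\alpha H)\big(b-z_{\theta^1}(x)-z_{\theta^2}(x')\big)$$

is orthogonal to all polynomials with respect to $\mu\otimes\mu$. It therefore vanishes on the support $S\times S$. Letting $b$ vary, we see that $\partial^\alpha H$ vanishes on an open subset of $U$, and by analyticity on all of $U$.

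Thus $H$ is a polynomial in $U$. Being radial, it is a polynomial in $|z|^2$. This proves the first assertion. It follows that $w\rho\le\sqrt T$, which by (5) means that $S\subset B$. ∎

The four lemmas determine the closure of the nets.

*Theorem (The Exact Approximation Capability of the CWN):* Fix $w>0$. Assume (G1) or (G2), and (F1) or (F2), and sample the nodes as in Section III-A.

1) With probability one, the following holds for all $f\in\mathcal F$ at once:

$$\lim_{N\to\infty}\ \min_{f_N\in V_N}\|f-f_N\|_{\mathcal F}=0\iff f\text{ agrees on }B\text{ with a member of }\mathcal P.\tag{A14}$$

For every such $f$, the expected square of the minimum also tends to zero.

2) In case (G1), the nets are almost surely dense in $\mathcal F$ if $w\ge2\sqrt T/d$. Otherwise they are almost surely not dense.

*Proof:* The map $(c,\theta)\mapsto\varphi_{c,\theta}\in\mathcal F$ is continuous for $c\in K$ and regular $\theta$. In case (F1) this is clear. In case (F2), choose $j,l$ with $\sin(\theta_j-\theta_l)\neq0$, and change variables from $(x_j,x_l)$ to $z_\theta(x)$. For every $h\in L^r(\mathbb R^2)$ this gives

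$$\|h(z_\theta(c-\cdot))\|_{L^r(X)}\le|\sin(\theta_j-\theta_l)|^{-1/r}\|h\|_{L^r(\mathbb R^2)}.$$

Continuity follows on approximating $H$ by continuous functions. The same bound shows that changing $g$ on a null set does not change these nodes in $L^r(X)$.

Let $V$ be the closed span of $1$ and all nodes with $c\in K$ and regular $\theta$. With probability one, every sampled $\theta_n$ is regular, and the sample meets every member of a countable base of $K\times[0,2\pi]^d$. On this event the closure of $\bigcup_NV_N$ is $V$.

Let $V'$ be the set of functions on the right side of (A14). It is a closed subspace, because $\mathcal P$ has finite dimension. It contains $V$, by Section III-B.

Consider a continuous linear functional that vanishes on $V$. It is given by a finite signed measure $\mu$ on $X$, absolutely continuous in case (F2), and this measure satisfies (A1). By Lemma 4, $\mu$ is zero or is supported in $B$. On $B$ the generators of $\mathcal P$ agree with those of $V$. So $\mu$ annihilates $\mathcal P$, and hence $V'$. The Hahn–Banach theorem gives $V=V'$. As the spaces $V_N$ increase, (A14) follows. The minimum never exceeds $\|f\|_{\mathcal F}$, so the statement about expectations follows by bounded convergence.

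In case (G1), the set $B$ is given by (6). If $w\ge2\sqrt T/d$, it has at most one point. Since $\mathcal P$ contains the constants, $V'=\mathcal F$. If $w<2\sqrt T/d$, then $B$ has interior points. The restrictions of $\mathcal F$ to $B$ form a space of infinite dimension, and $V'\ne\mathcal F$. ∎

*Comment 1:* In [1], phases within a small distance $\delta_0$ of $\pi$ are not sampled. This does not affect the theorem when $\delta_0<\pi/d$. Adding one constant to all phases leaves a node unchanged. The constants that put some phase in the omitted arc have total measure at most $2d\delta_0<2\pi$, so every node remains available.

*Comment 2:* The assumption $d\ge3$ in (G1) was used only for $s=0$ in Lemma 3. The theorem therefore holds for $X=K=I^2$ if $g$ is analytic at $0$. It also holds there if $g$ fails to be analytic at some point of $(0,w^2)$, where analyticity is understood up to null sets. In that case $B$ is empty, and the case $s>0$ of Lemma 3 already excludes every nonzero $\mu$, because $\rho\ge1$. The remaining case is the one left open in Section V.
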